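\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\opIm}{\operatorname{Im}}
\newcommand{\opRe}{\operatorname{Re}}
\newcommand{\oploc}{\operatorname{loc}}
\newcommand{\opsupp}{\operatorname{supp}}
\newcommand{\PW}{\operatorname{PW}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\HH}{\mathbf{H}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\title{Output tracking for arbitrary SISO systems: short transients and a lower bound on their cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davron recently described the outputs of a single-input single-output (SISO) system whose transfer function is bounded, continuous and zero-free on the closed right half-plane. We study what can be tracked by an arbitrary nonzero linear time-invariant SISO system, continuous on $L^2_{\oploc}[0,\infty)$, when the growth of the control is not restricted. We show that the smooth outputs supported in any given open interval past the delay are dense among the test functions of that interval. As a consequence, every real-analytic reference can be tracked exactly from any time larger than the delay. No other reference can be tracked on a compact interval by all systems with zero delay.

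We then show that these results admit no cost estimate, even for zero-free transfer functions with zero delay. Assume that $e^{-\omega(|\xi|)} \leq |\HH(i\xi)| \leq 1$ with $\omega$ non-decreasing. If $\int_1^\infty \omega(\xi)\xi^{-2}d\xi$ converges, holding a set-point until time $\tau$ costs $O(\sqrt{\tau})$. If it diverges, there are such systems for which the optimal cost grows faster than any prescribed function of $\tau$.
\end{abstract}

\section{Introduction}
This paper deals with linear time-invariant systems started from rest, such as
\begin{equation}\label{eq:LTI}
\dot{x}(t) = Ax(t) + Bu(t),\qquad x(0) = 0,\qquad y(t) = Cx(t) + Du(t),
\end{equation}
and with the \textit{tracking problem}, which asks for the signals $y(\cdot)$ that some control $u(\cdot)$ generates. Two situations are treated by Davron in \cite{davron}. In finite dimension, if the outputs are dense then they include all sufficiently smooth signals that are flat at $t=0$. For an irrational SISO transfer function which is bounded, continuous and zero-free on the closed right half-plane, the outputs of $L^2(0,\infty)$ controls form a weighted Fourier space, shifted by a delay.

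Our purpose is to find out how far such conclusions extend. We first prove tracking results that hold for every nonzero SISO system. We then build systems, satisfying all the hypotheses of \cite{davron}, which show that the class of references cannot be enlarged and that the size of the controls cannot be bounded.

\subsection{Problem statement}
Only the input-output map of \eqref{eq:LTI} plays a role. Signals are complex valued and extended by zero to negative times. A control is called \textit{smooth} if this extension is in $C^\infty(\R)$.

\begin{Definition}
A causal operator is a continuous linear map $\FF : L^2_{\oploc}[0,\infty) \to L^2_{\oploc}[0,\infty)$ commuting with the forward shifts. Its outputs are the functions $\FF u$, $u \in L^2_{\oploc}[0,\infty)$. Its delay is
\[
\delta := \inf \opsupp \FF 1_{(0,\infty)} \in [0,\infty].
\]
\end{Definition}

All outputs vanish on $(0,\delta)$, and $\delta = \infty$ only for $\FF = 0$, see \S\ref{sec:elementary}. A bounded holomorphic function $\HH$ on $\mathbb{C}_0 := \{\opRe s > 0\}$ defines a causal operator, acting on Laplace transforms by multiplication by $\HH$. We let $\mathcal{M}$ be the set of such transfer functions which satisfy $|\HH| \leq 1$, are continuous and zero-free on $\mathbb{C}_0 \cup i\R$, and have zero delay. Up to a constant factor and a shift, these are the systems of \cite[Theorem 7]{davron}. For $\HH \in \mathcal{M}$ that result reads
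\begin{equation}\label{eq:davron}
\FF L^2(0,\infty) = \left\{ y \in L^2(0,\infty) : \int_\R \left| \frac{\hat{y}(i\xi)}{\HH(i\xi)} \right|^2 d\xi < \infty \right\},
\end{equation}
where $\hat y$ is the Laplace transform of $y$.

The most basic tracking task is the change of set-point: bring the output to the value $1$ at time $T$, and keep it there. For $0 < T < \tau < \infty$ we put
\[
\cost(T,\tau) := \inf \left\{ \|u\|_{L^2(0,\tau)} : \FF u = 1 \text{ a.e. on } (T,\tau) \right\}.
\]
Formula \eqref{eq:davron} leaves open whether this task is feasible, and it does not apply when $\HH$ has zeros. We ask which systems can perform the task, which references may replace the constant $1$, and at what cost.

\subsection{Main results}
The first result makes no assumption on zeros or on stability. The existence of a transfer function is not required either.

\begin{Theorem}\label{theo:dense}
Let $\FF$ be a nonzero causal operator with delay $\delta$, and let $I \subset (\delta,\infty)$ be an open interval. Every $\chi \in C_c^\infty(I)$ is the limit in $C_c^\infty(I)$ of a sequence of outputs generated by smooth controls.
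\end{Theorem}

These outputs vanish \textit{exactly} outside $I$, on the whole half-line. Taking the primitive of one of them, we see that every nonzero system can change its set-point in any time $T > \delta$ and hold it forever.

\begin{Remark}\label{rem:sign}
The outputs cannot in general be taken non-negative. Consider the Blaschke product $\HH(s) = \prod_{j \geq 1} (2^j-s)/(2^j+s)$, which has zero delay. If $y = \FF u$ and $\tau > 0$, then $\FF(u1_{(0,\tau)})$ lies in $L^2(0,\infty)$, equals $y$ on $(0,\tau)$, and has a Laplace transform vanishing at every $2^j$. Thus $\int_0^\tau y(t)e^{-2^jt}dt = O(e^{-2^j\tau})$ as $j \to \infty$. For $y \geq 0$ this forces $y = 0$. In particular, the outputs of this system include no Gevrey class of test functions.
\end{Remark}

Next we identify the references that all systems can follow.

\begin{Theorem}\label{theo:analytic}
\begin{enumerate}
\item Let $\FF$ be a nonzero causal operator with delay $\delta$, let $T > \delta$, and let $J$ be $[T,\infty)$ or a compact interval $[T,\tau]$. For every function $r$ which is real-analytic on a neighbourhood of $J$, there is a smooth control $u$ with $\FF u = r$ on $J$.
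\item Let $0 < T < \tau < \infty$, and assume that $r \in L^2(T,\tau)$ has no real-analytic extension to a neighbourhood of $[T,\tau]$. Then there is $\HH \in \mathcal{M}$ none of whose outputs equals $r$ on $(T,\tau)$.
\end{enumerate}
\end{Theorem}

Hence $\cost(T,\tau)$ is finite for $T>\delta$. In finite dimension it grows at most exponentially in $\tau$. One could hope for some bound of this kind in the class $\mathcal{M}$, where there are no unstable zeros, at least if the frequency response does not decay too fast. For a non-decreasing $\omega : [0,\infty) \to [0,\infty)$ we set
\[
\mathcal{M}_\omega := \left\{ \HH \in \mathcal{M} : |\HH(i\xi)| \geq e^{-\omega(|\xi|)} \text{ for all } \xi \in \R \right\}.
\]
Since $|\HH| \leq 1$, we always have $\cost(T,\tau) \geq \sqrt{\tau-T}$. It turns out that either this trivial bound has the right order throughout $\mathcal{M}_\omega$, or no upper bound holds at all.

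\begin{Theorem}\label{theo:cost}
Let $\omega : [0,\infty) \to [0,\infty)$ be non-decreasing.
\begin{enumerate}
\item If $\int_1^\infty \omega(\xi)\xi^{-2}d\xi < \infty$, then for every $T > 0$ there is $C = C(\omega,T)$ such that $\cost(T,\tau) \leq C\sqrt{\tau}$ for all $\HH \in \mathcal{M}_\omega$ and $\tau > T$.
\item If $\int_1^\infty \omega(\xi)\xi^{-2}d\xi = \infty$, then for every non-decreasing $G : (0,\infty) \to (0,\infty)$ there is $\HH \in \mathcal{M}_\omega$ such that
\[
\forall T > 0,\quad \exists \tau_0 > T,\quad \forall \tau \geq \tau_0,\quad \cost(T,\tau) \geq G(\tau).
\]
Moreover, $\HH$ can be taken real on $(0,\infty)$, with $1/\HH$ of exponential type zero on $\mathbb{C}_0$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
\begin{itemize}
\item The first case covers $\omega(\xi) = \xi/\log^2(e+\xi)$ and the Gevrey weights of order larger than $1$ in \cite[Corollary 8]{davron}. The second covers $\omega(\xi) = \xi/\log(e+\xi)$.
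\item The lower bound holds although the control may be optimized anew for each horizon $\tau$. In particular, Theorems \ref{theo:dense} and \ref{theo:analytic} fail under any growth restriction on the controls that does not depend on the system.
\item For $G(\tau) = e^\tau$, the space \eqref{eq:davron} contains no compactly supported function except $0$. Indeed, an iterated primitive of such a function would be eventually equal to a nonzero constant, and would be generated by a control of polynomial growth.
\end{itemize}
\end{Remark}

Finally, Theorem \ref{theo:dense} gives a counterpart of the finite-dimensional result \cite[Proposition 4]{davron} for arbitrary systems with finitely many inputs and outputs. Causal operators commute with each other, so a matrix of them has well-defined minors.

\begin{Corollary}\label{coro:mimo}
For a $q \times p$ matrix $\FF$ of causal operators, the following are equivalent.
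\begin{enumerate}
\item $\FF : L^2(0,\tau;\mathbb{C}^p) \to L^2(0,\tau;\mathbb{C}^q)$ has dense range for all $0 < \tau < \infty$.
\item The same holds for some $0 < \tau < \infty$.
\item Some $q \times q$ minor of $\FF$ has zero delay.
\item For every open interval $I \subset (0,\infty)$, the outputs lying in $C_c^\infty(I;\mathbb{C}^q)$ are dense in that space.
\end{enumerate}
In this case, the first part of Theorem \ref{theo:analytic} holds for all $T > 0$ and $\mathbb{C}^q$-valued references.
\end{Corollary}

\section{Arbitrary SISO systems}
\subsection{Literature}
For finite-dimensional systems we refer to \cite{davron,zz}. For parabolic equations, the flatness method generates Gevrey outputs \cite{mrr,bz}. The exact output space was found for the heat equation by Davron and Lissy \cite{davron_lissy}, and for Grushin-type equations by Liu and Wu \cite{liu_wu}. These works on PDEs, as well as \cite[Theorem 7]{davron}\footnote{The proof given there uses \cite[Proposition 18]{davron}, according to which the reciprocal of a zero-free function of the Cartwright class of a half-plane is again in that class. This fails for the outer function of boundary modulus $\exp(-\sum_{k \geq 1} 2^{3k/2}\psi(x-2^k))$, where $\psi \geq 0$ is a test function with $\psi(0) = 1$, because its reciprocal is not of exponential type. The theorem itself is unaffected: its hypotheses make $e^{\delta s}\HH(s)$ outer, and Smirnov's theorem applies.}, rest on dividing by a symbol without zeros in a right half-plane.

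For a general kernel, Titchmarsh's theorem \cite{titchmarsh} implies that the outputs are dense in $L^2(\delta,\tau)$, see also \cite{foias}. This says nothing on exact vanishing. The kernels for which every distribution on the half-line is an output are characterized in \cite{sz}.

The closest work to Theorem \ref{theo:dense} that we know is Boehme's \cite{boehme}. He studies the Mikusi\'nski operators (convolution quotients) whose denominators can be chosen to form a non-negative approximate identity, and shows that they are a strict subclass. In that language, Theorem \ref{theo:dense} implies that every operator in one variable has denominators $\varphi_n \in C_c^\infty(0,1/n)$ with $\int \varphi_n = 1$ and $\|\varphi_n\|_{L^1} \to 1$. We have found neither this statement nor the lower bound of Theorem \ref{theo:cost} in the literature.

For two-sided convolution equations with a compactly supported kernel, the special role of real-analytic data goes back to Ehrenpreis \cite{ehrenpreis}, see also \cite{hormander_range}. What is new in Theorem \ref{theo:analytic} is the passage to arbitrary causal kernels and to controls starting from rest.

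The Beurling--Malliavin theorem, which is our main tool, is mentioned in connection with tracking in \cite[\S 2.2]{davron_lissy}. The use of corona-type conditions to invert a convolution on a finite interval goes back to Fuhrmann \cite{fuhrmann}.

\subsection{Some elementary facts}\label{sec:elementary}
Let $\FF$ be causal. If $u$ vanishes on $(0,\tau)$ then so does $\FF u$, hence $\FF$ acts boundedly on each $L^2(0,\tau)$. Writing a convolution as an integral of shifts, we get $\FF(g*u) = g*\FF u$ for $g,u \in L^2_{\oploc}[0,\infty)$. With $1 := 1_{(0,\infty)}$ and $k := \FF 1$, this gives
\begin{equation}\label{eq:step}
1*\FF u = \FF(1*u) = k*u.
\end{equation}
It follows that causal operators commute and that outputs vanish on $(0,\delta)$. Moreover, a nonzero $\FF$ is the shift by $\delta$ of a causal operator with zero delay.

From now on we work in the half-plane $\Pi := \{z = x+iy : y > 0\}$, with the transform
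\[
\mathcal{F}g(z) := \int_\R g(t)e^{izt}dt.
\]
We call $\opsupp g$ the \textit{spectrum} of $\mathcal{F}g$, and we set $\PW[\alpha,\beta] := \mathcal{F}L^2(\alpha,\beta)$. Recall that $H^2 := H^2(\Pi) = \mathcal{F}L^2(0,\infty)$.

A nonzero $H \in H^\infty(\Pi)$ is called \textit{delay-free} if $e^{-icz}H(z)$ is unbounded on $\Pi$ for every $c > 0$. A bounded transfer function $\HH$ has zero delay if and only if $H(z) := \HH(-iz)$ is delay-free. If $H$ is delay-free and $|H| \leq 1$, the canonical factorization \cite[\S II.5]{garnett} reads
\begin{equation}\label{eq:canonical}
-\log|H(z)| = \sum_\lambda \log\left|\frac{z-\bar\lambda}{z-\lambda}\right| + y\int_\R \frac{d\sigma(t)}{|z-t|^2}.
\end{equation}
Here $\lambda$ runs over the zeros of $H$ with multiplicity and $\sigma$ is a non-negative measure on $\R$. The measure $\nu := \sigma + \sum_\lambda (\opIm\lambda)\delta_\lambda$ on $\Pi \cup \R$ satisfies
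\begin{equation}\label{eq:nu}
\int \frac{d\nu(\zeta)}{1+|\zeta|^2} < \infty.
\end{equation}
We write $B_\Lambda$ for the Blaschke product with zero sequence $\Lambda$. For $W \geq 0$ we put
\[
\mathcal{I}(W) := \int_\R \frac{W(x)}{1+x^2}dx.
\]
Besides Titchmarsh's theorem, $\inf\opsupp(f*g) = \inf\opsupp f + \inf\opsupp g$, we will use the following two results.

\begin{Theorem}[Beurling--Malliavin \cite{bm}, see also \cite{mnh}]\label{theo:bm}
Let $W : \R \to [0,\infty)$ be Lipschitz with $\mathcal{I}(W) < \infty$. For every $b > 0$ there is a nonzero $F \in \PW[-b,b]$ with $|F| \leq e^{-W}$ on $\R$.
\end{Theorem}

\begin{Theorem}[Wolff, see {\cite[Theorem VIII.2.3]{garnett}}]\label{theo:wolff}
If $\Phi,F_1,F_2 \in H^\infty(\Pi)$ satisfy $|\Phi| \leq C(|F_1|+|F_2|)$ on $\Pi$, then $\Phi^3 = F_1U + F_2V$ for some $U,V \in H^\infty(\Pi)$.
\end{Theorem}

\subsection{A multiplier theorem in the half-plane}
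On the horizon $(0,n)$ a transfer function only matters modulo $e^{inz}H^\infty(\Pi)$. By Wolff's theorem, Theorem \ref{theo:dense} will therefore follow from a pointwise estimate.

\begin{Proposition}\label{prop:multiplier}
Let $(H_n)_{n \geq 1}$ be delay-free elements of $H^\infty(\Pi)$ and let $a > 0$. There is $\Phi \in \PW[0,4a]$, with $\Phi(0) = 1$ and $|\Phi| \leq 3$ on $\R$, such that
\[
\forall n \geq 1,\quad \exists C_n > 0,\quad \forall z \in \Pi,\quad |\Phi(z)| \leq C_n\left(|H_n(z)| + e^{-ny}\right).
\]
\end{Proposition}

In general $H_n$ has too many zeros for $\Phi$ to vanish at all of them. We will split $\Pi$ into two regions. In the first one, $H_n$ is essentially bounded below by a Blaschke product with sparse zeros, and $\Phi$ will vanish at these. The second region is so thin that $\Phi$ can be made smaller than $C_ne^{-ny}$ on it.

Thinness comes from the next Lemma. It is a form of Beurling's minimum principle \cite{beurling,dahlberg}, for which we give a direct proof.

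\begin{Lemma}\label{lem:thin}
Let $\nu \neq 0$ be a non-negative measure on $\Pi \cup \R$ satisfying \eqref{eq:nu}. For $z \in \Pi$, $x \in \R$ and $\eta > 0$ put
\[
h(z) := \int \frac{d\nu(\zeta)}{|z-\bar\zeta|^2},\qquad Y_\eta(x) := \sup\big(\{0\} \cup \{y > 0 : h(x+iy) > \eta\}\big).
\]
Then $Y_\eta$ is locally bounded, $\mathcal{I}(Y_\eta) < \infty$, and
\begin{equation}\label{eq:harnack}
h(z_0) \leq \left(1 + \frac{|z-z_0|}{\opIm z_0}\right)^2 h(z),\qquad z,z_0 \in \Pi.
\end{equation}
\end{Lemma}

\begin{proof}
Inequality \eqref{eq:harnack} follows from $|z-\bar\zeta| \leq |z_0-\bar\zeta| + |z-z_0|$ and $|z_0-\bar\zeta| \geq \opIm z_0$.

For $y \geq |x|$ we have $|z-\bar\zeta|^2 \geq c(y^2+|\zeta|^2)$ with an absolute $c > 0$. By dominated convergence there is $X \geq 1$ such that $h(x+iy) \leq \eta/16$ whenever $y \geq \max(|x|,X)$. In particular $Y_\eta(x) \leq \max(|x|,X)$.

The function $h$ is smooth and positive. Since $(y+\opIm\zeta)|z-\bar\zeta|^{-2}$ is harmonic in $z$, we have
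\[
y\Delta h + 2\partial_y h = \Delta(yh) = -4\int \frac{\opIm\zeta}{|z-\bar\zeta|^4}d\nu(\zeta) \leq 0.
\]
Set $V := yh^{1/2}$ and $g := h^{1/4}$. Then
\[
\Delta V = \frac{y\Delta h + 2\partial_y h}{2h^{1/2}} - \frac{y|\nabla h|^2}{4h^{3/2}} \leq -4y|\nabla g|^2.
\]
So $V$ is positive and superharmonic. By the Riesz decomposition, the Green potential of $-\Delta V$ is finite at the point $i$. As $\log|(z+i)/(z-i)| \geq 2y/|z+i|^2$, we obtain
\begin{equation}\label{eq:energy}
\iint_\Pi \frac{y^2|\nabla g|^2}{|z+i|^2}\,dx\,dy < \infty.
\end{equation}
Let $|x| \geq X$ be such that $Y := Y_\eta(x) > 0$. Then $g(x+iY) = \eta^{1/4}$ and $g(x+i|x|) \leq \eta^{1/4}/2$, so the Cauchy--Schwarz inequality gives
\[
\frac{\eta^{1/2}}{4} \leq \left(\int_Y^{|x|} |\partial_y g|\,dy\right)^2 \leq \frac{1}{Y}\int_0^{|x|} y^2|\partial_y g|^2dy.
\]
On this segment $|z+i|^2 \leq 5x^2$. Hence $\int_{|x| \geq X} Y_\eta(x)x^{-2}dx$ is finite by \eqref{eq:energy}.
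\end{proof}

\begin{Lemma}\label{lem:split}
Let $H$ be delay-free with $|H| \leq 1$, and let $\eta,A > 0$. There are a Blaschke sequence $\Lambda$ in $\Pi$, a set $E \subset \Pi$, and a $1$-Lipschitz function $W \geq 0$ with $\mathcal{I}(W) < \infty$, such that
\begin{enumerate}
\item $\sum_{\lambda \in \Lambda} \opIm\lambda/|x-\lambda|^2 \leq 16\eta$ for all $x \in \R$;
\item $|H(z)| \geq e^{-18\eta y}|B_\Lambda(z)|$ for all $z \in \Pi \setminus E$;
\item $W(t) \geq Ay$ whenever $x+iy \in E$ and $|t-x| \leq y$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\nu$ be the measure attached to $H$ by \eqref{eq:canonical}. If $\nu = 0$, take $\Lambda$ and $E$ empty and $W = 0$. Otherwise let $h$ be as in Lemma \ref{lem:thin} and put $E := \{h > \eta\}$. Let $\Lambda$ consist of the zeros $\lambda$ of $H$ with $h(\lambda) \leq 4\eta$, counted with multiplicity.

Fix $x \in \R$ and a finite non-empty part $\Lambda'$ of $\Lambda$. Let $\lambda_0 \in \Lambda'$ be closest to $x$. Then $|\lambda_0-\bar\lambda| \leq 2|x-\lambda|$ for $\lambda \in \Lambda'$, hence
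\[
\sum_{\lambda \in \Lambda'} \frac{\opIm\lambda}{|x-\lambda|^2} \leq 4h(\lambda_0) \leq 16\eta.
\]
This is the first assertion.

Now let $z \notin E$ and let $\lambda$ be a zero outside $\Lambda$. Then $h(\lambda) > 4h(z)$, so \eqref{eq:harnack} gives $|z-\lambda| > \opIm\lambda$, and thus $|z-\bar\lambda| \leq 3|z-\lambda|$. Therefore
\[
\log\left|\frac{z-\bar\lambda}{z-\lambda}\right| = \frac12\log\left(1+\frac{4y\opIm\lambda}{|z-\lambda|^2}\right) \leq \frac{18y\opIm\lambda}{|z-\bar\lambda|^2}.
\]
From \eqref{eq:canonical} we get $-\log|(H/B_\Lambda)(z)| \leq 18yh(z) \leq 18\eta y$, which is the second assertion.

Finally, put
\[
W(t) := \sup_{x_0+iy_0 \in E}\big((A+1)y_0 - |t-x_0|\big)_+,
\]
with $W = 0$ if $E$ is empty. The third assertion is clear. Suppose that $z_0 = x_0+iy_0 \in E$ and $0 < y \leq (A+1)y_0 - |t-x_0|$. Then $|t+iy-z_0| \leq (A+2)y_0$, so $h(t+iy) > \eta/(A+3)^2$ by \eqref{eq:harnack}. This shows that $W \leq Y_{\eta/(A+3)^2}$. By Lemma \ref{lem:thin}, $W$ is finite, hence $1$-Lipschitz, and $\mathcal{I}(W) < \infty$.
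\end{proof}

The sparse zeros are handled with a Toeplitz kernel, in the spirit of the ``little multiplier theorem'' (see \cite{mp}).

\begin{Lemma}\label{lem:toeplitz}
There is an absolute constant $0 < c_0 \leq 1$ with the following property. Let $a > 0$ and let $\Lambda$ be a sequence in $\Pi$ such that $\sum_{\lambda \in \Lambda} \opIm\lambda/|x-\lambda|^2 \leq c_0a$ for all $x \in \R$. Then there is $f \in \PW[0,2a]$ with $f(0) = 1$ and $|f| \leq 3|B_\Lambda|$ on $\Pi \cup \R$.
\end{Lemma}

\begin{proof}
After a dilation we may assume $a = 1$. The hypothesis at $x = 0$ shows that $\Lambda$ is a Blaschke sequence, and at $x = \opRe\lambda$ it gives $\opIm\lambda \geq 1/c_0$. So
\[
B(z) := B_\Lambda(z) = \prod_{\lambda \in \Lambda} \frac{1-z/\lambda}{1-z/\bar\lambda}
\]
is analytic across $\R$. It satisfies $B(0) = 1$, and on $\R$ we have $|B| = 1$ and $|B'(x)| = \sum 2\opIm\lambda/|x-\lambda|^2 \leq 2c_0$.

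Fix a Schwartz function $\varrho$ with integral $1$ and spectrum in $[-1,1]$. The bounded function $\beta := \varrho*B$ has spectrum in $[-1,1]$, and
\[
\|B-\beta\|_{L^\infty(\R)} \leq \kappa := 2c_0\int_\R |x\varrho(x)|dx.
\]
We take $c_0$ so small that $\kappa \leq 1/2$. Let $P : L^2(\R) \to H^2$ be the orthogonal projection, and define $\mathcal{T}g := P(e^{-2ix}Bg)$ on $H^2$. For $g \in H^2$ we have $e^{2ix}\bar\beta g \in H^2$, so
\[
\|\mathcal{T}^*g\|_2 \geq \|g\|_2 - \|(\operatorname{Id}-P)(e^{2ix}(\bar B-\bar\beta)g)\|_2 \geq \tfrac12\|g\|_2.
\]
Hence $\mathcal{T}$ has a right inverse of norm at most $2$.

Let $f_0 := \mathcal{F}1_{(0,1)}$, so that $|f_0| \leq 1 = f_0(0)$ on $\R$. The spectrum of $e^{-2ix}\beta f_0$ lies in $(-\infty,0]$, whence $\|\mathcal{T}f_0\|_2 \leq \kappa\|f_0\|_2$. Choose $g \in H^2$ with $\mathcal{T}g = \mathcal{T}f_0$ and $\|g\|_2 \leq 2\kappa\|f_0\|_2$, and put $f_1 := B(f_0-g)$. Then $f_1 \in H^2$ and $P(e^{-2ix}f_1) = 0$, that is, $f_1 \in \PW[0,2]$. Moreover
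\[
\|f_1-f_0\|_2 \leq \|\min(2,2c_0|x|)f_0\|_2 + 2\kappa\|f_0\|_2,
\]
and the right-hand side tends to $0$ with $c_0$, independently of $\Lambda$.

On $\PW[0,2]$ the $L^2$ norm dominates the sup norm. So for $c_0$ small enough we have $|f_1-f_0| \leq 1/2$ on $\R$. Then $|f_1(0)| \geq 1/2$, and $f_1/B \in H^2$ is bounded by $3/2$ on $\R$, hence on $\Pi$. We take $f := f_1/f_1(0)$.
\end{proof}

We also need the multiplier of Theorem \ref{theo:bm} to peak at the origin. For this we use the classical device of moving zeros to the real axis (see \cite{koosis}).

\begin{Lemma}\label{lem:peak}
Let $W$ be as in Theorem \ref{theo:bm} and let $a > 0$. There are $\Psi \in \PW[0,a]$ and $C > 0$ such that $\Psi(0) = 1$ and $|\Psi| \leq \min(1,Ce^{-W})$ on $\R$.
\end{Lemma}

\begin{proof}
Take $F$ from Theorem \ref{theo:bm} with $b = a/18$. Dividing by a monomial, we may assume that $F(0) = 1$ and $|F| \leq Ce^{-W}$ on $\R$. If $(\mu_k)$ are the zeros of $F$, Hadamard's theorem gives $F(z)F(-z) = \prod_k(1-z^2/\mu_k^2)$. By Jensen's formula, at most $ebR + O(1)$ of them satisfy $|\mu_k| \leq R$. Hence for $N>0$ the function
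\[
\Psi_N(z) := \prod_{|\mu_k| > N}\left(1-\frac{z^2}{|\mu_k|^2}\right)
\]
has exponential type at most $\pi eb \leq a/2$.

Let $x$ be real. If $|x| \leq \sqrt2N$, every factor of $\Psi_N(x)$ has modulus at most $1$. If $|x| \geq \sqrt2N$, we have $|1-x^2/\mu_k^2| \geq 1$ for $|\mu_k| \leq N$, while $|1-x^2/\mu_k^2| \geq \big|1-x^2/|\mu_k|^2\big|$ for all $k$. So in this range $|\Psi_N(x)| \leq |F(x)F(-x)|$. Since $F$ tends to $0$ at $\pm\infty$, the function $\Psi := e^{iaz/2}\Psi_N$ has the required bounds for large $N$. It lies in $\PW[0,a]$ by the Paley--Wiener theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:multiplier}]
We may assume $|H_n| \leq 1$. Apply Lemma \ref{lem:split} to $H_n$ with $\eta_n := 2^{-n}c_0a/18$ and $A = 2n$, and call the resulting objects $\Lambda_n$, $E_n$, $W_n$.

The union $\Lambda$ of the $\Lambda_n$, with multiplicities added, satisfies the hypothesis of Lemma \ref{lem:toeplitz}. Let $f$ be given by that Lemma.

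By dominated convergence there are numbers $m_n \geq W_n(0)$ with $\mathcal{I}((W_n-m_n)_+) \leq 2^{-n}$. The function $W := \sup_n(W_n-m_n)_+$ vanishes at $0$, is $1$-Lipschitz, and has $\mathcal{I}(W) \leq 1$. Let $\Psi$ be given by Lemma \ref{lem:peak}, and set
\[
\Phi(z) := e^{iaz}f(z)\Psi(z).
\]
Then $\Phi \in \PW[0,4a]$, $\Phi(0) = 1$ and $|\Phi| \leq 3$ on $\R$. If $z \in \Pi \setminus E_n$, then $18\eta_n \leq a$ yields
\[
|\Phi(z)| \leq 3e^{-ay}|B_{\Lambda_n}(z)| \leq 3|H_n(z)|.
\]
If $z \in E_n$, then $W \geq 2ny-m_n$ on $[x-y,x+y]$, and this interval has harmonic measure $1/2$ at $z$. Therefore
\[
\log|\Psi(z)| \leq \log C - \frac{y}{\pi}\int_\R \frac{W(t)}{|z-t|^2}dt \leq \log C + \frac{m_n}{2} - ny,
\]
so that $|\Phi(z)| \leq 3Ce^{m_n/2}e^{-ny}$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:dense}}
By \S\ref{sec:elementary} we may assume $\delta = 0$. Let $k := \FF 1$. Since $0 \in \opsupp k$, the functions $H_n := \mathcal{F}(k1_{(0,n)})$ are delay-free. For $a > 0$ let $\Phi_a$ be given by Proposition \ref{prop:multiplier}, and define $\varphi_a$ by
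\[
\mathcal{F}\varphi_a = \Phi_a^3\,\mathcal{F}\chi.
\]
The function $\varphi_a$ is smooth and supported in $\opsupp\chi + [0,12a]$. On $\R$ we have $|\Phi_a| \leq 3$ and, by Bernstein's inequality, $|\Phi_a(x)-1| \leq 12a|x|$. As $\mathcal{F}\chi$ decays rapidly, $\varphi_a \to \chi$ in $C_c^\infty(I)$ when $a \to 0$.

It remains to see that $\varphi_a$ is an output. For each $n$, Theorem \ref{theo:wolff} provides $U_n,V_n \in H^\infty(\Pi)$ with
\[
\Phi_a^3 = H_nU_n + e^{inz}V_n.
\]
The function $U_n\mathcal{F}\chi$ lies in $H^2$ and decays rapidly on $\R$. It is therefore the transform of some $v_n \in C^\infty(\R)$ supported in $[0,\infty)$. The spectrum of $e^{inz}V_n\mathcal{F}\chi$ lies in $[n,\infty)$, so
\[
\varphi_a = k*v_n \quad \text{on } (0,n).
\]
In particular $k*(v_{n+1}-v_n) = 0$ on $(0,n)$, and Titchmarsh's theorem gives $v_{n+1} = v_n$ there. The $v_n$ thus patch together into a smooth control $v$ with $k*v = \varphi_a$ on $(0,\infty)$. By \eqref{eq:step}, $\varphi_a = \FF(1*v)$. \qed

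\subsection{Analytic references}
Theorem \ref{theo:dense} reduces tracking to a convolution equation with a compactly supported kernel. The next Lemma is essentially due to Ehrenpreis \cite{ehrenpreis}, and we include a proof for completeness. It relies on two classical results.
\begin{itemize}
\item The Ahlfors--Heins theorem \cite{ah}: if $H \in H^\infty(\Pi)$ is delay-free, then $\log|H(\rho e^{i\theta})| = o(\rho)$ as $\rho \to \infty$, for almost every $\theta \in (0,\pi)$.
\item Malgrange's approximation theorem \cite{malgrange}, \cite[\S 16.4]{hormander}: let $\varphi$ be a test function whose support has convex hull $[c,d]$. If $g \in C^\infty(\alpha-d,\beta-c)$ satisfies $\varphi*g = 0$ on a non-empty interval $(\alpha,\beta)$, then $g$ is a limit in $C^\infty(\alpha-d,\beta-c)$ of exponential polynomials solving the same equation on $\R$.
\end{itemize}

\begin{Lemma}\label{lem:division}
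Let $\varphi \in C_c^\infty(\R)$ have nonzero integral, and let $[c,d]$ be the convex hull of its support. If $r$ is real-analytic on an open interval $O$, there is $g \in C^\infty(O-[c,d])$ with $\varphi*g = r$ on $O$.
\end{Lemma}

\begin{proof}
Put $L(w) := \int\varphi(t)e^{-wt}dt$. Apply the Ahlfors--Heins theorem to $e^{cw}L(w)$ on the right half-plane and to $e^{dw}L(w)$ on the left one. Since $L(0) \neq 0$, for almost every $\theta$ the function $L$ has no zero on the ray $e^{i\theta}[0,\infty)$ and
\[
\log|L(\rho e^{i\theta})| = \rho\max_{c \leq t \leq d}(-t\cos\theta) + o(\rho).
\]
Call such directions good.

Let $K \subset O$ be a compact interval, and let $\Gamma$ be a contour around $K$ on and inside which $r$ is holomorphic. Each point of $\Gamma$ is strictly separated from $K$ by a line. So we can split $\Gamma$ into finitely many arcs $\Gamma_m$, and find good directions $\theta_m$ and $\gamma > 0$, such that $\opRe(e^{i\theta_m}(\zeta-t)) \geq \gamma$ for $\zeta \in \Gamma_m$ and $t \in K$. Define
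\[
g_K(t) := \sum_m \frac{1}{2\pi i}\int_{\Gamma_m} r(\zeta)\int_0^{e^{i\theta_m}\infty} \frac{e^{w(t-\zeta)}}{L(w)}\,dw\,d\zeta,\qquad t \in K-[c,d].
\]
The inner integrand is $O(e^{-\gamma|w|/2})$, uniformly in $t$ and $\zeta$, so $g_K$ is smooth. For $t \in K$, convolution with $\varphi$ cancels $L(w)$ and turns the inner integral into $1/(\zeta-t)$. By Cauchy's formula, $\varphi*g_K = r$ on $K$.

Now exhaust $O$ by compact intervals $K_n$, each in the interior of the next, and let $g_n := g_{K_n}$. By Malgrange's theorem we may successively subtract from $g_{n+1}$ an exponential polynomial solving the homogeneous equation, so that $g_{n+1}-g_n$ has norm at most $2^{-n}$ in $C^n(K_{n-1}-[c,d])$. The limit of the $g_n$ is the required function.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:analytic}]
For the first part, Theorem \ref{theo:dense} gives a smooth control $v$ such that $\varphi := \FF v$ lies in $C_c^\infty(\delta,T)$ and has nonzero integral. Let $g$ be given by Lemma \ref{lem:division} on an open interval $O \supset J$. Since $d < T$, the closed interval $J-[c,d]$ lies in $(0,\infty)$. Multiplying $g$ by a cut-off, we get $\tilde g \in C^\infty(\R)$ supported in $(0,\infty)$ and equal to $g$ on $J-[c,d]$. Then $\FF(\tilde g*v) = \tilde g*\varphi = r$ on $J$.

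We turn to the second part. If $r$ is not in the Sobolev space $H^n(T,\tau)$ for some $n$, we take $\HH(s) = (1+s)^{-n}$. Otherwise $r \in C^\infty[T,\tau]$. As $r$ has no analytic extension, the sequence $n^{-1}\|r^{(n)}\|_{L^2(T,\tau)}^{1/n}$ is unbounded. Choose positive integers $n_1 < n_2 < \dots$ such that
\[
\|r^{(n_j)}\|_{L^2(T,\tau)} \geq (2\lambda_j)^{n_j},\qquad \lambda_j := 2^jn_j,
\]
and put $\HH(s) := \prod_{j \geq 1}(1+s/\lambda_j)^{-n_j}$. Since $\sum n_j/\lambda_j = 1$, the function $1/\HH$ is entire of exponential type zero, and $\HH \in \mathcal{M}$. Moreover $|s^{n_j}\HH(s)| \leq \lambda_j^{n_j}$ on $\mathbb{C}_0$. If $\FF u = r$ on $(T,\tau)$, it follows that
\[
(2\lambda_j)^{n_j} \leq \|(\FF u)^{(n_j)}\|_{L^2(0,\tau)} \leq \lambda_j^{n_j}\|u\|_{L^2(0,\tau)}
\]
for all $j$, which is impossible.
\end{proof}

\subsection{An application to MIMO systems}
\begin{proof}[Proof of Corollary \ref{coro:mimo}]
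The implications $4 \Longrightarrow 1 \Longrightarrow 2$ are immediate.

Assume $3$, and let $\FF'$ be a $q \times q$ submatrix whose determinant $\mathbb{D}$ has zero delay. Since $\FF'\operatorname{adj}(\FF') = \mathbb{D}I_q$, any vector of outputs of $\mathbb{D}$ is an output of $\FF$. Assertion $4$ and the last claim follow from Theorems \ref{theo:dense} and \ref{theo:analytic} applied to $\mathbb{D}$. The controls remain smooth by \eqref{eq:step}.

Assume now that $3$ fails. Let $m < q$ be the largest size of a minor $\mathbb{D}$ with zero delay, the empty minor being the identity. Let $S$ consist of the rows of $\mathbb{D}$ and one further row $i_0$. For each column index $j$, form the determinant with rows $S$ whose columns are those of $\mathbb{D}$ followed by column $j$. It equals $\sum_{i \in S}\mathbb{D}_i\FF_{ij}$, where the cofactors $\mathbb{D}_i$ do not depend on $j$ and $\mathbb{D}_{i_0} = \pm\mathbb{D}$.

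By maximality of $m$, all these determinants have delay at least some $\epsilon > 0$. Hence every output $(y_1,\dots,y_q)$ satisfies $\sum_{i \in S}\mathbb{D}_iy_i = 0$ on $(0,\min(\epsilon,\tau))$. This condition defines a closed subspace of $L^2(0,\tau;\mathbb{C}^q)$, which does not contain the constant signal equal to the $i_0$-th basis vector. So $2$ fails.
\end{proof}

\section{Zero-free transfer functions}
This section contains the proof of Theorem \ref{theo:cost}. We keep the notation $H(z) = \HH(-iz)$.

\subsection{The upper bound}
If $\HH \in \mathcal{M}$ then $H$ is outer. Indeed it has no zeros, no singular factor carried by $\R$ (it is continuous and nonzero there), and it is delay-free.

Assume $\int_1^\infty\omega(\xi)\xi^{-2}d\xi < \infty$. The Paley--Wiener construction for monotone weights \cite[\S IV.D]{koosis} gives $\varphi \in L^2(0,T)$ with $\int\varphi = 1$ and $|\mathcal{F}\varphi(x)| \leq Ce^{-\omega(|x|)}$ on $\R$, where $C = C(\omega,T)$. For $\HH \in \mathcal{M}_\omega$, the quotient $\mathcal{F}\varphi/H$ is bounded by $C$ on $\R$, hence on $\Pi$ because $H$ is outer. Define $u \in L^2(0,\infty)$ by
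\[
\mathcal{F}u = \frac{\mathcal{F}\varphi}{H}\,\mathcal{F}1_{(0,\tau)}.
\]
Then $\|u\|_2 \leq C\sqrt\tau$, and $\FF u = \varphi*1_{(0,\tau)}$ equals $1$ on $(T,\tau)$. This proves the first part.

\subsection{Construction of the example}
Assume now that the integral diverges. We will make $|H|$ small on many short frequency intervals. They occupy a small proportion of the axis, so the logarithmic integral of $H$ converges. But they are so evenly spread that an entire function of a given type, if it is small above each of them, is small on whole dyadic intervals.

The assumption implies that $\omega(\xi) \to \infty$ and $\sum_k\omega(2^k)2^{-k} = \infty$. So for each $j \geq 2$ the series $\sum_k\min(\omega(2^k)2^{-k},1/j)$ diverges, and its terms are at most $1$. Put $\tau_j := 20j^4$. We can choose inductively finite sets of positive integers $K_j$, $j \geq 2$, with $\max K_j < \min K_{j+1}$, such that the numbers
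\[
w_k := \min\left(\omega(2^k),2^k/j\right)\quad (k \in K_j),\qquad R_j := 2^{\min K_j},
\]
satisfy
\begin{equation}\label{eq:blocks}
w_k \geq 80j^4\quad (k \in K_j),\qquad j \leq \sum_{k \in K_j}\frac{w_k}{2^k} \leq j+1,\qquad e^{R_j} \geq jG(\tau_{j+1}).
\end{equation}
For $k \in K_j$, cut $[2^k,2^{k+1}]$ into $\lceil j2^k/w_k\rceil$ \textit{cells} of equal length $\ell_k$, and put $\rho_k := \ell_k/(20j^3)$. Then
\begin{equation}\label{eq:scales}
\frac{w_k}{2j} \leq \ell_k \leq \frac{w_k}{j},\qquad \rho_k \geq 2,\qquad \tau_j\rho_k \geq \frac{w_k}{2}.
\end{equation}
Choose an even function $\Omega \in C^\infty(\R)$ as follows. On each cell of $[2^k,2^{k+1}]$ it takes values in $[0,w_k]$, equals $w_k$ within distance $4\rho_k$ of the midpoint, and vanishes beyond distance $5\rho_k$. On the rest of $[0,\infty)$ it vanishes. Then $\Omega(x) \leq \omega(|x|)$ and $\Omega(x) = o(|x|)$. As $10\rho_k/\ell_k = 1/(2j^3)$, we also have
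\[
\int_1^\infty\frac{\Omega(x)}{x^2}dx \leq \sum_{j \geq 2}\frac{1}{2j^3}\sum_{k \in K_j}\frac{w_k}{2^k} \leq \sum_{j \geq 2}\frac{j+1}{2j^3} < \infty.
\]
We may thus define the outer function
\[
H(z) := \exp\left(-\frac{1}{\pi i}\int_\R\left(\frac{1}{t-z}-\frac{t}{1+t^2}\right)\Omega(t)\,dt\right).
\]
Since $\Omega$ is smooth, the exponent extends continuously to $\R$. So $H$ is continuous and zero-free on $\Pi \cup \R$, with $|H| = e^{-\Omega}$ on $\R$. Since $\Omega$ is even, $H$ is real on the imaginary axis. Finally,
\[
0 \leq -\log|H(z)| = \frac{y}{\pi}\int_\R\frac{\Omega(t)}{|z-t|^2}dt \leq \sup_{|t| \leq 2|z|}\Omega(t) + \frac{4y}{\pi}\int_{|t| \geq 2|z|}\frac{\Omega(t)}{t^2}dt = o(|z|).
\]
Hence $\HH(s) := H(is)$ belongs to $\mathcal{M}_\omega$, and $1/\HH$ has exponential type zero.

To a cell of $[2^k,2^{k+1}]$ with midpoint $m$ we attach the closed disc $D$ with centre $m+2i\rho_k$ and radius $\rho_k$. For $z \in D$ we have $y \geq \rho_k$ and $[x-y,x+y] \subset [m-4\rho_k,m+4\rho_k]$. Together with \eqref{eq:scales} this gives
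\begin{equation}\label{eq:disc}
|H(z)| \leq e^{-w_k/2},\qquad e^{-\tau_jy} \leq e^{-w_k/2},\qquad z \in D,\quad k \in K_j.
\end{equation}

\subsection{The lower bound}
We use the following standard estimate.

\begin{Lemma}\label{lem:slit}
Let $Q$ be entire with $|Q(z)| \leq e^{S|y|}$ on $\mathbb{C}$, where $S>0$. For every $R > 0$,
\[
\log|Q(0)| \leq SR + \frac{R}{\pi}\int_{|x| \geq R}\frac{\log|Q(x)|}{x^2}dx.
\]
\end{Lemma}

\begin{proof}
The map $z = R\sin\zeta$ sends the strip $|\opRe\zeta| < \pi/2$ conformally onto $\mathbb{C} \setminus \{x \in \R : |x| \geq R\}$. The harmonic function $R\opRe\cos\zeta$ dominates $|\opIm z|$, vanishes on the slits, and equals $R$ at $z = 0$. So $\log|Q| - SR\opRe\cos\zeta$ is subharmonic and non-positive. Its value at $0$ is therefore at most the integral of $\log|Q|$ against the harmonic measure of the slits. That measure has density
\[
\frac{R}{\pi|x|\sqrt{x^2-R^2}} \geq \frac{R}{\pi x^2},
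\]
and $\log|Q| \leq 0$ on $\R$.
\end{proof}

Fix $T > 0$ and put $S := T+1$. Below, $j$ is larger than a threshold depending only on $T$, and in particular $\tau_j > S$. Let $\tau \in [\tau_j,\tau_{j+1}]$. Let $u \in L^2(0,\tau)$, extended by zero, satisfy $\FF u = 1$ on $(T,\tau)$.

The output of $v := u - u(\cdot-1)$ vanishes on $(S,\tau)$. We can thus write $\FF v = p+q$, with $p$ supported in $[0,S]$ and $q$ supported in $[\tau,\infty)$. Since $|H| \leq 1$,
\[
\|p\|_2,\ \|q\|_2 \leq \|v\|_2 \leq 2\|u\|_2,\qquad \text{and}\qquad \int_0^S p = \int_T^S \FF u = 1.
\]
Set $M := 2\sqrt S\|u\|_2$ and $Q := \mathcal{F}p/M$. The function $Q$ is entire, with $|Q(z)| \leq e^{S|y|}$ and $Q(0) = 1/M$. On $\Pi$ we have $\mathcal{F}p = H\mathcal{F}v - \mathcal{F}q$, so the Cauchy--Schwarz inequality gives
\[
|Q(z)| \leq \frac{|H(z)| + e^{-\tau y}}{\sqrt{2y}},\qquad z \in \Pi.
\]

Take $k \in K_j$, a cell of $[2^k,2^{k+1}]$, and its disc $D$. By \eqref{eq:disc} and $y \geq 2$, we have $|Q| \leq e^{-w_k/2}$ on $D$. Apply Hadamard's three circles theorem to the circles concentric with $D$ of radii $\rho_k < \ell_k < e\ell_k$. The middle circle encloses the cell, and $|y| \leq 3\ell_k$ on the outer one. With $\alpha_j := 1/\log(20ej^3)$ we obtain on the cell
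\[
\log|Q(x)| \leq -\frac{\alpha_jw_k}{2} + 3S\ell_k \leq -\left(\frac{\alpha_j}{2}-\frac{3S}{j}\right)w_k \leq -\frac{\alpha_jw_k}{4},
\]
where the last step holds for large $j$ because $j\alpha_j \to \infty$. This bound is valid on all of $[2^k,2^{k+1}]$. Summing over $k \in K_j$ and using \eqref{eq:blocks}, we find
\[
\int_{|x| \geq R_j}\frac{\log|Q(x)|}{x^2}dx \leq -\frac{\alpha_j}{8}\sum_{k \in K_j}\frac{w_k}{2^k} \leq -\frac{j\alpha_j}{8}.
\]
Lemma \ref{lem:slit} now yields, for large $j$,
\[
-\log M \leq R_j\left(S-\frac{j\alpha_j}{8\pi}\right) \leq -R_j.
\]
By the last condition in \eqref{eq:blocks}, as soon as $j \geq 2\sqrt S$ we get
\[
\|u\|_{L^2(0,\tau)} \geq \frac{e^{R_j}}{2\sqrt S} \geq \frac{j}{2\sqrt S}\,G(\tau_{j+1}) \geq G(\tau).
\]
The intervals $[\tau_j,\tau_{j+1}]$ cover all large $\tau$, so Theorem \ref{theo:cost} is proved. \qed

\end{document}
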